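# Randomization triples the effective sample size: minimax estimation of band-limited functions with spectra of bounded variation in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a band-limited function $f$ on the whole real line from observations $y_j=f(u_j)+\eta_j$, $j=1,\dots,n$, at points chosen by the experimenter. The Fourier transform of $f$ has total variation at most $V$. The errors are stationary and Gaussian, with a known spectral density whose reciprocal is continuous; long range dependence is allowed. The minimax integrated mean-square error over all estimators and all fixed designs is shown to be asymptotic to $\kappa V\sigma\ln n/\sqrt{8n}$, where $\kappa$ is the best constant in an interpolation inequality and $\sigma$ is an effective noise level. Designs with independent random points have the same asymptotic minimax risk. For general randomized designs the risk is asymptotic to $\kappa V\sigma\ln n/\sqrt{24n}$, and sequential designs do no better. Thus $n$ suitably randomized observations are asymptotically worth $3n$ observations at the best fixed points.

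2020 *Mathematics Subject Classification*: 62G08, 62C20, 62K05, 94A20.

*Key words and phrases*: band-limited function, bounded variation, exact minimax risk, randomized design, sequential design, dependent errors.

## 1. Introduction

A function $f\in L^2(\mathbb R)$ is *band-limited*, written $f\in BL(\Omega)$, if its Fourier transform $F(\omega)=\int f(t)e^{-it\omega}dt$ vanishes for $|\omega|>\Omega$. To recover such a function from $n$ noisy values, one must first decide where to observe it. Pawlak and Rafajłowicz [16] used an equidistant grid, and Popiński [18] used independent uniform points in a growing interval. For $F$ of bounded variation, both obtained integrated mean-square error $O(n^{-1/3})$. These are upper bounds for particular estimators. They leave open whether random observation points are better or worse than fixed ones, which is the question answered here.

Suppose that
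$$y_j=f(u_j)+\eta_j,\qquad j=1,\dots,n,$$
where $f$ belongs to the class $\mathcal F=\mathcal F(\Omega,V)$ of real functions in $L^2(\mathbb R)\cap BL(\Omega)$ with $\operatorname{TV}(F)\le V$. Here $\operatorname{TV}(F)$ is the total variation of the measure $F'$ on $\mathbb R$, so jumps at $\pm\Omega$ are counted. The union of these classes over $V$ is the class of [18, Lemma 2.1].

Throughout, the errors form a centred stationary Gaussian sequence with
$$E\eta_j\eta_{j+l}=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)e^{il\omega}d\omega ,$$
where $S$ is known and $1/S$ is continuous and $2\pi$-periodic. The density $S$ may have poles. Let $a_l=(2\pi)^{-1}\int_{-\pi}^\pi e^{il\omega}S(\omega)^{-1}d\omega$, and define the *effective noise level* $\sigma$ by
$$\Gamma_n=\max_{\mathcal P}\sum_{B\in\mathcal P}\sum_{i,j\in B}a_{i-j},\qquad \sigma^{-2}=\lim_{n\to\infty}\frac{\Gamma_n}n=\sup_n\frac{\Gamma_n}n, \tag{1}$$
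where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. The limit exists by superadditivity, and $a_0\le\sigma^{-2}\le\max(1/S)$. If $a_l\le0$ for all $l\ne0$, then $\sigma^2=1/a_0$. In particular, $\sigma^2=E\eta_j^2$ for independent errors.

Let $U$ be a random element independent of the errors. We call a design

- *sequential* if each $u_j\in\mathbb R$ is a measurable function of $U,y_1,\dots,y_{j-1}$;
- *randomized* if the points depend on $U$ only;
- *independent* if it is randomized and $u_1,\dots,u_n$ are independent;
- *fixed* if the points are deterministic.

Repeated points are allowed. An estimator $\hat f$ is a measurable function of $U,y_1,\dots,y_n$ with values in real $L^2(\mathbb R)$. By convexity of the loss, additional randomization of the estimator gains nothing, so we use it freely. For each of the four kinds of design put
$$R_n=\inf_{\text{design}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2 .$$
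As in [18], the expectation is over both the design and the errors. Clearly $R_n^{\rm seq}\le R_n^{\rm ran}\le R_n^{\rm ind}\le R_n^{\rm fix}$.

Finally, let $\kappa$ be the least constant such that
$$\|g\|^2\le\kappa\operatorname{TV}(G)\,\|g\|_*,\qquad\text{where}\quad \|g\|_*^2=\int_{\mathbb R}|g(t)|^2\frac{dt}{|t|}, \tag{2}$$
for all complex $g\in L^2(\mathbb R)$ with Fourier transform $G$.

**THEOREM 1.1.** *Let $\Omega,V>0$, and let the errors be stationary Gaussian as above. Then, as $n\to\infty$,*
$$R_n^{\rm fix}\sim R_n^{\rm ind}\sim\kappa V\sigma\frac{\ln n}{\sqrt{8n}},\qquad R_n^{\rm ran}\sim R_n^{\rm seq}\sim\kappa V\sigma\frac{\ln n}{\sqrt{24n}} .$$
*In particular, $R_n^{\rm ran}\sim R_{3n}^{\rm fix}$.*

The factor 3 has an informal explanation. The hardest functions are sums of many wave packets with unknown frequencies. A packet is found if its amplitude exceeds a threshold proportional to $W^{-1/2}$, where $W$ is the relative sampling effort at its time scale. Otherwise it is lost, at a cost per unit of variation proportional to its amplitude. Against a known design, every amplitude can be placed just below the threshold. If instead $\sqrt W$ is uniform on $[0,\sqrt3]$, then $EW=1$, while $\beta P(\beta\sqrt W\le1)\le1/\sqrt3$ for every amplitude $\beta$.

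The substitution $f(t)\mapsto f(\pi t/\Omega)$ multiplies both $\operatorname{TV}(F)$ and $\|f\|^2$ by $\Omega/\pi$. We therefore assume $\Omega=\pi$ from now on. We write
$$\rho_n=\frac{\sigma\ln n}{\sqrt{8n}},\qquad \alpha_h=\frac{\ln(1/|h|)}{\ln n},\qquad \varphi(\alpha)=32(\alpha-1/4)_+\quad(0\le\alpha\le1/2).$$
Note that $\varphi$ is a probability density. Two preliminary lemmas will be needed.

**LEMMA 1.1.** *We have $(32\ln2)^{-1/2}\le\kappa\le1/\pi$. The constant $\kappa$ is unchanged if (2) is required only for $G\in C_c^\infty(\mathbb R)$.*

*Proof.* Assume that $\operatorname{TV}(G)$ and $\|g\|_*$ are finite, and let $\nu=G'$. Then
$$g(t)=\frac{i}{2\pi t}\int e^{itz}d\nu(z),\qquad |g(t)|\le\frac{\operatorname{TV}(G)}{2\pi|t|}. \tag{3}$$
Since $1\le T/|t|+(1-T/|t|)_+$, we get $\|g\|^2\le T\|g\|_*^2+\operatorname{TV}(G)^2/(4\pi^2T)$ for all $T>0$. Hence $\kappa\le1/\pi$. The function $G=\mathbf 1_{(-1,0)}-\mathbf 1_{(0,1)}$ has $\operatorname{TV}(G)=4$, $\|g\|^2=1/\pi$ and $\|g\|_*^2=2\pi^{-2}\ln2$, which gives the lower bound.

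For the last assertion, note that (3) and $g\in L^2$ force $\nu(\mathbb R)=0$. Multiply $g$ by $e^{-t^2/q}-e^{-qt^2}$ and let $q\to\infty$. Both norms of $g$ are recovered in the limit. The measure $\nu$ is replaced by a difference of two Gaussian convolutions. The first has variation at most $\operatorname{TV}(G)$, and the variation of the second tends to zero because $\nu(\mathbb R)=0$.

The multiplier divided by $t^2$ is a Schwartz function. It thus suffices to consider $G=H'$ with $H\in W^{2,1}(\mathbb R)$. Then $|g(t)|\le\min(|t|\|H\|_1,\|H''\|_1/|t|)$, so the three quantities in (2) are continuous on $W^{2,1}$. In that space $C_c^\infty$ is dense. ∎

Let $\Sigma_n$ be the covariance matrix of $(\eta_1,\dots,\eta_n)$, and let $A_n=(a_{i-j})_{i,j\le n}$.

**LEMMA 1.2.** *We have $\Sigma_n^{-1}\preceq A_n$ and $\operatorname{tr}(A_n-\Sigma_n^{-1})=o(n)$.*

*Proof.* The Cauchy–Schwarz inequality in the spectral domain gives $(v^Tx)^2\le(v^T\Sigma_nv)(x^TA_nx)$. Taking $v=\Sigma_n^{-1}x$ proves the first claim.

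The number $1/(\Sigma_n^{-1})_{jj}$ is the mean-square error of the best linear prediction of $\eta_j$ from the other $n-1$ errors. Kolmogorov's interpolation formula [19] states that the error of prediction from all $\eta_i$, $i\in\mathbb Z\setminus\{j\}$, is $1/a_0$. Hence $(\Sigma_n^{-1})_{jj}\to a_0$ as $\min(j,n-j)\to\infty$. ∎

Section 2 proves a local form of (2) with the same constant. Section 3 deals with the order in which the points are observed. The designs and the estimator are constructed in Section 4, and Section 5 gives matching lower bounds. Related work is discussed in Section 6.

## 2. A local form of the interpolation inequality

In this section $C,c,C_0$ denote positive absolute constants. The cardinal functions $s_k(t)=\sin\pi(t-k)/(\pi(t-k))$ form an orthonormal basis of $L^2(\mathbb R)\cap BL(\pi)$, and $f=\sum_k f(k)s_k$.

We use the following property of Meyer's wavelets and their periodizations [7, Sections 4.2 and 9.3]. There is a smooth function $\chi$, supported in $\{1/3\le|t|\le4/3\}$, such that the functions
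$$h^{1/2}\chi(ht)e^{ixt},\qquad h\in2^{\mathbb Z},\ x\in2\pi h\mathbb Z,$$
form an orthonormal basis of $L^2(\mathbb R)$. The restrictions to $\mathbb Z$ of those with $h\le1$ and $0\le x<2\pi$, together with $\mathbf 1_{\{0\}}$, form an orthonormal basis of $\ell^2(\mathbb Z)$.

An *index* is a pair $I=(h,x)$ of the latter kind. We regard $x$ as a point of $\mathbb T=\mathbb R/2\pi\mathbb Z$, with distance $d$. The *weight* of a set $\mathcal I$ of indices is $\operatorname{wt}\mathcal I=\sum_{I\in\mathcal I}h^{-1}$. A *test function* is a complex $b\in C_c^\infty(\mathbb R\setminus\{0\})$. It is *normalized* if $\int|t||b(t)|^2dt=1$. Put
$$L_I(b)=h\sum_kf(k)e^{-ikx}b(hk),\qquad\theta_I=L_I(\bar\chi),\qquad e_I=h^{1/2}\sum_k\chi(hk)e^{ikx}s_k .$$
Then $f$ has the orthonormal expansion
$$f=f(0)s_0+\sum_Ih^{-1/2}\theta_Ie_I. \tag{4}$$

For a second index $I'=(h',x')$ let $r=h'/h$ and $z=(x'-x)/h$, using a representative of $x'-x$ of least modulus. Then
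$$L_{I'}(b)=L_I(b_{r,z}),\qquad b_{r,z}(t)=r\,b(rt)e^{-izt}, \tag{5}$$
and $b_{r,z}$ is normalized if $b$ is. For fixed $I$, the functions $r^{-1/2}(\bar\chi)_{r,z}$ corresponding to distinct $I'$ are orthonormal in $L^2(\mathbb R)$. We call $I'$ a *$D$-neighbour* of $I$ if $1/D\le r\le D$ and $|z|\le D$. The pairs $(r,z)$ arising in this way lie in a finite set depending only on $D$.

Let $\mu$ be the $2\pi$-periodization of the measure $F'$, so that $|\mu|(\mathbb T)\le V$. Define the measure $\mu_I(A)=h\mu(x+hA)$ on $\mathbb R$. By (3) and Poisson summation,
$$L_I(b)=\int\tilde b\,d\mu_I,\qquad\tilde b(z)=\frac i{2\pi}\int\frac{b(t)}te^{itz}dt. \tag{6}$$
Since $\tilde b$ is a Schwartz function,
$$|L_I(b)|\le C_bM_I,\qquad M_I=\int(1+|z|)^{-4}d|\mu_I|(z), \tag{7}$$
where $C_b$ depends only on $b$.

**LEMMA 2.1.** *For $f\in\mathcal F$ and $s>0$,*
$$\operatorname{wt}\{I:M_I>s\}\le CV/s,\qquad\sum_{I:\,|\theta_I|\le s}h^{-1}|\theta_I|^2\le CVs .$$

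*Proof.* Consider the dyadic arcs $\Delta_I=[x,x+2\pi h)$ satisfying $h|\mu|(\Delta_I)>s$. There are finitely many, and the minimal ones are disjoint. The arcs containing a given minimal arc $\Delta_I$ have total weight at most $2/h\le2|\mu|(\Delta_I)/s$. So the whole family has weight at most $2V/s$.

Next,
$$M_I\le C\sum_{q\in\mathbb Z}(1+|q|)^{-4}h|\mu|(\Delta_I+2\pi qh).$$
If $M_I>s$, it follows that $h|\mu|(\Delta_I+2\pi qh)>cs(1+|q|)^2$ for some $q$. For each $q$ the shift permutes the arcs of a given length, so summing over $q$ proves the first inequality. The second sum is at most $\int_0^s2t\operatorname{wt}\{|\theta_I|>t\}\,dt$, which is at most $CVs$ by (7). ∎

Fix normalized test functions $b_1,b_2,\dots$ such that, for each $q\ge2$, those supported in $\{1/q\le|t|\le q\}$ are dense in the unit sphere of $L^2(\{1/q\le|t|\le q\},|t|dt)$.

**LEMMA 2.2.** *Let $\chi_1,\dots,\chi_m$ be test functions orthonormal in $L^2(\mathbb R)$, and let $M,\gamma>0$. For all sufficiently large integers $q$, every locally finite complex measure $\nu$ with $\int(1+|z|)^{-4}d|\nu|\le M$ satisfies*
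$$\sum_{i=1}^m\Big|\int\tilde\chi_i\,d\nu\Big|^2\le\kappa\big(|\nu|([-q,q])+\gamma\big)\Big(\max_{l\le q}\Big|\operatorname{Re}\int\tilde b_l\,d\nu\Big|+\gamma\Big).$$

*Proof.* Suppose there are counterexamples $\nu_q$ for arbitrarily large $q$. The left sides are bounded, and hence so are both factors on the right. Pass to a subsequence along which these factors tend to $v+\gamma$ and $Q+\gamma$, and $(1+|z|)^{-4}\nu_q$ converges weak-$*$ to $(1+|z|)^{-4}\nu$. Integrals of Schwartz functions then converge. Therefore $|\nu|(\mathbb R)\le v$, $|\operatorname{Re}\int\tilde b_l\,d\nu|\le Q$ for all $l$, and
$$\sum_i\Big|\int\tilde\chi_i\,d\nu\Big|^2\ge\kappa(v+\gamma)(Q+\gamma).$$

Define $g$ from $\nu$ by (3). Then $\int\tilde b\,d\nu=\int gb$ for every test function $b$, so the choice of the $b_l$ gives $\|g\|_*\le Q$. Together with $|g(t)|\le v/(2\pi|t|)$, this shows that $g\in L^2$, and $G'=\nu$. By Bessel's inequality and (2), the last sum is at most $\|g\|^2\le\kappa vQ$. This is a contradiction. ∎

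**THEOREM 2.1.** *Let $0<\varepsilon<1$ and $K\ge1$. There are $h_0>0$ and a finite set $\mathcal B$ of normalized test functions, depending only on $\varepsilon$ and $K$, with the following property. For $f\in\mathcal F$ put*
$$Q_I=\max_{b\in\mathcal B}|\operatorname{Re}L_I(b)|.$$
*Then $|\theta_I|\le C_0Q_I$, and for every $\lambda>0$,*
$$\sum_{I:\ h\le h_0,\ Q_I\le K\lambda}h^{-1}|\theta_I|^2\min(1,\lambda/Q_I)\le(\kappa+\varepsilon)V\lambda. \tag{8}$$

*Proof.* Dividing $f$ and $V$ by $\lambda$, we may take $\lambda=1$. We include in $\mathcal B$ the normalized positive multiples of $\bar\chi$ and $i\bar\chi$, which gives $|\theta_I|\le C_0Q_I$. Each term of (8) is then at most $C_0^2Kh^{-1}$, whatever else is put into $\mathcal B$.

By Lemma 2.1 we can choose $\delta<1<M$, depending only on $\varepsilon$ and $K$, so that the indices with $|\theta_I|\le\delta$ or $M_I>M$ contribute at most $\varepsilon V/2$. Let $\mathcal R$ be the set of the remaining indices in (8). On $\mathcal R$ we have $c\delta\le M_I\le M$. Thus $\operatorname{wt}\mathcal R\le CV/\delta$, and $\mathcal R$ is finite. We shall cover it by separated clusters of bounded size.

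*Step 1: nearby indices have comparable scales.* Let $I,I'\in\mathcal R$ and $d(x,x')\le Rh$. If $h'\le h$, the inequality
$$1+|\omega-x|/h\le(1+R)(1+|\omega-x'|/h')$$
gives $M_I\ge(1+R)^{-4}(h/h')M_{I'}$. If $h'>h$, the same holds with $I$ and $I'$ interchanged. So $I'$ is a $D(R)$-neighbour of $I$, where $D(R)=C(1+R)^4M/\delta$.

*Step 2: there are few neighbours.* For a given $D$, consider the sums $b=\sum\zeta_{I'}(\bar\chi)_{r,z}$ over nonempty sets of $D$-neighbours of an index, with $\zeta_{I'}\in\{\pm1,\pm i\}$. There are finitely many such functions. Suppose that $\mathcal B$ contains their normalized positive multiples. We claim that each $I\in\mathcal R$ then has at most
$$m=\lceil6K^2/\delta^2\rceil$$
$D$-neighbours in $\mathcal R$. This bound does not depend on $D$.

Indeed, let $b$ have $m'$ terms, of which $m_r$ have scale ratio $r$. The sum of these $m_r$ terms has squared $L^2$ norm $rm_r$ and is supported in $|t|\le4/(3r)$. At each $t$ at most two values of $r$ contribute. Hence $\int|t||b|^2\le8m'/3$. Now take all the neighbours in $\mathcal R$, and choose $\zeta_{I'}$ with $\operatorname{Re}\zeta_{I'}\theta_{I'}\ge\delta/\sqrt2$. By (5),
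$$m'\delta/\sqrt2\le\operatorname{Re}L_I(b)\le K\sqrt{8m'/3},$$
which proves the claim.

*Step 3: choice of $\mathcal B$.* Fix $\gamma>0$, to be chosen in terms of $\varepsilon$ and $\delta$, and put $R_0=1$. For $i=0,\dots,m-1$ choose an integer $q_i\ge R_i$ for which Lemma 2.2 holds for each of the finitely many orthonormal systems $\{r^{-1/2}(\bar\chi)_{r,z}\}$ coming from sets of $D(R_i)$-neighbours. Then put $R_{i+1}=2q_i$.

Let $D=D(R_m)$ and $h_0=1/R_m$. We complete $\mathcal B$ by adding the functions of Step 2, and all $(b_l)_{r,z}$ with $l\le R_m$ and $(r,z)$ coming from a $D^2$-neighbour. If $I'$ is a $D$-neighbour of $I$, then $I$ is a $D^2$-neighbour of $I'$, so (5) yields
$$Q_{I'}\ge\max_{l\le R_m}|\operatorname{Re}L_I(b_l)|. \tag{9}$$

*Step 4: clusters.* For $I\in\mathcal R$ let $N_i(I)=\{I'\in\mathcal R:d(x,x')\le R_ih\}$, $0\le i\le m$. These $m+1$ sets are nested, and by Steps 1 and 2 each has between 1 and $m$ elements. So $N_i(I)=N_{i+1}(I)$ for some $i=i(I)<m$. Call this set the cluster $N(I)$, and let $J_I$ be the closed arc with centre $x$ and radius $q_ih\le1/2$.

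Select indices one at a time, always taking an index with the longest arc among those not in a previously selected cluster. The selected clusters cover $\mathcal R$. If $I'$ is selected after $I$, then $d(x,x')>2q_{i(I)}h$ and $J_{I'}$ is no longer than $J_I$. Hence the selected arcs are disjoint.

For a selected $I$ let $Q=\min_{I'\in N(I)}Q_{I'}\ge\delta/C_0$. Apply Lemma 2.2 to $\mu_I$, and use (5), (6) and (9):
$$\sum_{I'\in N(I)}\frac{|\theta_{I'}|^2}{h'Q_{I'}}\le\frac\kappa h\big(h|\mu|(J_I)+\gamma\big)\frac{Q+\gamma}Q\le\kappa\Big(1+\frac{C_0\gamma}\delta\Big)\Big(|\mu|(J_I)+\frac\gamma h\Big).$$
The sum over the selected $I$ is at most $\kappa(1+C\gamma/\delta)^2V$. For small $\gamma$ this does not exceed $(\kappa+\varepsilon/2)V$. ∎

## 3. Ordering the observations under dependent errors

From now on, constants may depend on $S$, $V$ and parameters fixed before $n$ tends to infinity. They never depend on $n$, $f$ or the design. The next result shows that, in a suitable order, the observations are as informative about differences of values of $f$ as independent observations with variance slightly above $\sigma^2$.

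**THEOREM 3.1.** *Let $\sigma_1>\sigma$ and $\varepsilon_n\to0$. The following holds for all large $n$. Let $Z\subset\mathbb R$ be finite, let $k_0\in Z$, and let $(p_k)_{k\in Z}$ be a probability vector with $\sum_k1/p_k\le\varepsilon_nn$. Then there are a fixed design in $Z$ and a randomized statistic $(X_k)_{k\in Z}$ which, for every $f$, has the law of $(Y_k-Y_{k_0})_{k\in Z}$, where*
$$Y_k\sim N\big(f(k),\sigma_1^2/(np_k)\big)\quad\text{are independent}.$$

*Proof.* Let
$$A^0=\Sigma_n^{-1}-\frac{\Sigma_n^{-1}\mathbf 1\mathbf 1^T\Sigma_n^{-1}}{\mathbf 1^T\Sigma_n^{-1}\mathbf 1}.$$
Then $0\preceq A^0\preceq\Sigma_n^{-1}$ and $A^0\mathbf 1=0$. The subtracted matrix has rank one and bounded norm, so $\operatorname{tr}(A_n-A^0)=o(n)$ by Lemma 1.2.

Choose $q$ with $\Gamma_q/q>\sigma_1^{-2}$. Cut $\{1,\dots,n\}$ into runs of length $q$ and partition each run optimally in the sense of (1). Leave the remaining elements as singletons. For the resulting blocks put $\gamma_{BB'}=\mathbf 1_B^TA^0\mathbf 1_{B'}$. Then
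$$\gamma:=\sum_B\gamma_{BB}\ge\lfloor n/q\rfloor\Gamma_q-q\operatorname{tr}(A_n-A^0),\qquad\sum_{B,B'}\gamma_{BB'}^2\le Cn .$$

Draw points $k_B$ independently from $p$, and set $u_j=k_B$ for $j\in B$. Let $\xi_B$ be the vector of values at $k_B$ of an orthonormal basis of the mean-zero functions in $L^2(p)$. Then $E\xi_B=0$, $E\xi_B\xi_B^T=\mathrm{Id}$ and $E|\xi_B|^4\le\sum1/p_k$. Also $|Z|^2\le\sum1/p_k$. Expanding the squared Frobenius norm, we obtain
$$E\Big\|\sum_{B,B'}\gamma_{BB'}\xi_B\xi_{B'}^T-\gamma\,\mathrm{Id}\Big\|_F^2\le\sum_B\gamma_{BB}^2E|\xi_B|^4+2|Z|^2\sum_{B\ne B'}\gamma_{BB'}^2\le C\varepsilon_nn^2 .$$
Since $A^0$ annihilates constants, for large $n$ some realization of the design satisfies
$$v(u)^T\Sigma_n^{-1}v(u)\ge v(u)^TA^0v(u)\ge n\sigma_1^{-2}\operatorname{Var}_p(v)\qquad\text{for all }v:Z\to\mathbb R, \tag{10}$$
where $v(u)=(v(u_j))_{j\le n}$. Take the lexicographically first such design.

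The left side of (10) is a positive definite form in $v$. The generalized least squares estimator $(\check f_k)$ of $(f(k))_{k\in Z}$ is therefore well defined, Gaussian and unbiased. Whenever $\sum c_k=0$,
$$\operatorname{Var}\sum_kc_k\check f_k=\sup_{v\ne0}\frac{(\sum c_kv(k))^2}{v(u)^T\Sigma_n^{-1}v(u)}\le\frac{\sigma_1^2}n\sum_k\frac{c_k^2}{p_k}.$$
So the covariance matrix of $(\check f_k-\check f_{k_0})$ is dominated by that of $(Y_k-Y_{k_0})$. Adding an independent centred Gaussian vector makes them equal. ∎

## 4. Integrated mean-square error of the estimator

Fix $0<\varepsilon<1$, and let $U$ be uniform on $[0,1]$. We treat two cases together:
$$W(\alpha)=1\quad\text{(fixed design)},\qquad W(\alpha)=12\operatorname{dist}(m\alpha+U,\mathbb Z)^2\quad\text{(randomized design)}.$$
In the second case $\sqrt{W(\alpha)}$ is uniform on $[0,\sqrt3]$ for each $\alpha$, and $W$ has average 1 over a period. Put
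$$w(\alpha)=(\varphi(\alpha)+\varepsilon)(W(\alpha)+\varepsilon).$$
Fix $m$ so large that $\int_0^{1/2}w\le1+2\varepsilon$ for every value of $U$.

Let $N=\lfloor\sqrt n(\ln n)^{-2/3}\rfloor$ and $Z=\{-N,\dots,N\}\cup\{n\}$. Define
$$p_k=\frac{w(\ln|k|/\ln n)}{2(1+3\varepsilon)|k|\ln n},\qquad1\le|k|\le N. \tag{11}$$
These numbers sum to at most $(1+2\varepsilon)/(1+3\varepsilon)+o(1)$. Split the remaining mass equally between $0$ and $n$, so that $p_0=p_n\ge c$. Then $\sum1/p_k\le CN^2\ln n=o(n)$.

Given $U$, we use the design and the statistic $X$ of Theorem 3.1, with $k_0=n$ and $\sigma_1^2=(1+\varepsilon)\sigma^2$. The mean of $X_k$ is $f(k)-f(n)$, and $f(n)=O(1/n)$ by (3). Simulate an independent centred Gaussian vector $\tilde X$ with the covariance of $X$, and put
$$X'=X+\sqrt\varepsilon\,\tilde X,\qquad X''=X-\tilde X/\sqrt\varepsilon .$$
Given $U$, these vectors are independent. Their covariances are $1+\varepsilon$ and $1+1/\varepsilon$ times that of $X$.

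Take $\mathcal B$ from Theorem 2.1 with $K=\sqrt{3/\varepsilon}$. Only indices with $1/h\le H:=\sqrt n(\ln n)^{-3/4}$ will be used. For these, and for large $n$, the sums $L_I(b)$ with $b\in\mathcal B$ involve only $|k|\le N$. Define $L_I'$ and $Q_I'$ by substituting $X_k'$ for $f(k)$, and $\theta_I''$ by substituting $X_k''$.

Call such an index *exceptional* if $1/h\le n^{1/5}$ or $d(x,\{0,\pi\})\le h\sqrt{\ln n}$, and *regular* otherwise. Set
$$\lambda=(1+\varepsilon)\sqrt{1+3\varepsilon}\,\rho_n,\qquad\lambda_h=\frac{\lambda}{\sqrt{W(\alpha_h)+\varepsilon}} .$$
Let $\mathcal K$ consist of all exceptional indices and of the regular ones with $Q_I'>(1+\varepsilon)\lambda_h$. The estimator is the orthogonal series
$$\hat f_n=\operatorname{Re}\Big(X_0''s_0+\sum_{I\in\mathcal K}h^{-1/2}\theta_I''e_I\Big). \tag{12}$$
Neither the design nor the estimator depends on $V$.

**LEMMA 4.1.** *For fixed $\xi>0$ and large $n$, uniformly in $f\in\mathcal F$, $U$ and regular $I$,*
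$$P\big(|Q_I'-Q_I|>\xi\lambda_h\mid U\big)\le Cn^{-\xi^2(\varphi(\alpha_h)+\varepsilon/2)/16}.$$

*Proof.* Let $b\in\mathcal B$. Given $U$, the variable $\operatorname{Re}(L_I'(b)-L_I(b))$ is Gaussian with mean $O(1/n)=o(\lambda_h)$. The point $k_0=n$ contributes $O(1/n)$ to its variance. Since $w$ is Lipschitz and bounded below, the other points contribute
$$(1+o(1))\frac{2(1+\varepsilon)^2(1+3\varepsilon)\sigma^2\ln n}{n\,w(\alpha_h)}\cdot h\sum_k|hk|\big(\operatorname{Re}e^{-ikx}b(hk)\big)^2 .$$
Use $(\operatorname{Re}z)^2=(|z|^2+\operatorname{Re}z^2)/2$. The Riemann sum $h\sum|hk||b(hk)|^2$ tends to 1. Summation by parts gives
$$h\sum_k|hk|\,b(hk)^2e^{-2ikx}=O(h/|\sin x|)=O((\ln n)^{-1/2}).$$
Hence the variance is
$$(1+o(1))\frac{8\lambda_h^2}{(\varphi(\alpha_h)+\varepsilon)\ln n}.$$
The Gaussian tail bound and a union bound over $\mathcal B$ finish the proof. ∎

**THEOREM 4.1.** *With the fixed design, the estimator (12) satisfies*
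$$\limsup_{n\to\infty}\rho_n^{-1}\sup_{f\in\mathcal F}E\|\hat f_n-f\|^2\le(1+3\varepsilon)^3(\kappa+\varepsilon)V .$$
*With the randomized design, the same holds with the right side divided by $\sqrt3$.*

*Proof.* By (11), $E(|\theta_I''-\theta_I|^2\mid U)\le C\ln n/n$, and $E(X_0''-f(0))^2\le C/n$. Given $U$, the set $\mathcal K$ is independent of $X''$. So (4) gives
$$E\|\hat f_n-f\|^2\le\frac Cn+\frac{C\ln n}nE\operatorname{wt}\mathcal K+E\sum_{I\notin\mathcal K}h^{-1}|\theta_I|^2. \tag{13}$$

We first show that $E\operatorname{wt}\mathcal K=o(\sqrt n)$. The exceptional indices have weight $O(n^{2/5}+H\sqrt{\ln n})=o(\sqrt n)$. Since $\lambda_h\ge\lambda/2$, the indices with $Q_I>\varepsilon\lambda_h$ have weight $O(1/\rho_n)=o(\sqrt n)$, by (7) and Lemma 2.1.

For the others use Lemma 4.1 with $\xi=1$, together with $\varphi(\alpha)/16\ge2\alpha-1/2$. Each of them belongs to $\mathcal K$ with conditional probability at most $Ch^2n^{1/2-\varepsilon/32}$. There are $1/h$ indices of scale $h$, and $O(\ln n)$ scales. Their expected weight in $\mathcal K$ is therefore $O(n^{1/2-\varepsilon/32}\ln n)$. Thus the first two terms of (13) are $o(\rho_n)$.

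In the last term, the indices with $1/h>H$ contribute at most $\sum_{|k|\ge H/3}f(k)^2=O(1/H)=o(\rho_n)$. Given $U$, we split the regular indices into three groups, with $\xi_0=2+\sqrt{32/\varepsilon}$.

(i) If $Q_I>\xi_0\lambda_h$, then $P(I\notin\mathcal K\mid U)\le C/n$ by Lemma 4.1. These indices contribute at most $C\|f\|^2/n\le CV^2/n$.

(ii) If $(1+2\varepsilon)\lambda_h<Q_I\le\xi_0\lambda_h$, then $P(I\notin\mathcal K\mid U)\le Cn^{-\varepsilon^3/32}$ and $|\theta_I|\le C\rho_n$. By Lemma 2.1 these indices contribute $o(\rho_n)$.

(iii) The remaining indices satisfy $Q_I\sqrt{W(\alpha_h)+\varepsilon}\le\lambda':=(1+2\varepsilon)\lambda$. The numbers $Q_I$ and $\theta_I$ are not random, so the contribution is at most
$$\sum_{I:\,h\le h_0}h^{-1}|\theta_I|^2\,P\big(Q_I\sqrt{W(\alpha_h)+\varepsilon}\le\lambda'\big).$$
For the fixed design the probability vanishes unless $Q_I\le\lambda'$, and (8) bounds the sum by $(\kappa+\varepsilon)V\lambda'$. For the randomized design it vanishes unless $Q_I\le\lambda'/\sqrt\varepsilon=K\lambda'/\sqrt3$, and it is at most $\min(1,\lambda'/(\sqrt3Q_I))$. Now (8) gives the bound $(\kappa+\varepsilon)V\lambda'/\sqrt3$. Finally, $\lambda'\le(1+3\varepsilon)^3\rho_n$. ∎

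Letting $\varepsilon\to0$ proves the upper bounds in Theorem 1.1.

## 5. Lower bounds

Fix $0<\varepsilon<1/20$. By Lemma 1.1 and the dilation invariance of (2), there is a function $g$ with smooth $G$ supported in $[-1,1]$ such that
$$\|g\|_*=1,\qquad\|g\|^2\ge(\kappa-\varepsilon)\operatorname{TV}(G).$$
It is a Schwartz function with $g(0)=0$. The functions $y\mapsto|g(\pm e^y)|^2$ are integrable and have finite variation. We can therefore fix $\delta>0$ so small that
$$\delta\sum_{l\in\mathbb Z}\big(|g(e^{-l\delta}t)|^2+|g(-e^{-l\delta}t)|^2\big)\le1+\varepsilon\qquad\text{for all }t. \tag{14}$$
In this section the scales $h$ may be negative. Let $\mathcal H$ be the set of $h=\pm e^{-l\delta}$ with $1/4+\varepsilon\le\alpha_h\le1/2-\varepsilon$, and put $\Delta=\delta/(2\ln n)$. Then
$$\Delta\sum_{h\in\mathcal H}\varphi(\alpha_h)\to1-8\varepsilon. \tag{15}$$

For $\vartheta=(\omega,\zeta)$ with $\omega\in[-1,1]$, $\zeta\in\mathbb C$ and $|\zeta|=1$, define the *packet*
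$$\psi_{h,\vartheta}(t)=2\operatorname{Re}\big(\zeta g(ht)e^{i\omega t}\big).$$
Its Fourier transform has variation at most $2\operatorname{TV}(G)/|h|$. It is supported in the union of the two intervals $\pm[\omega-|h|,\omega+|h|]$, which we call the *band* of the packet. The squared norm of the packet is at most $4\|g\|^2/|h|$, and equals $2\|g\|^2/|h|$ if $|\omega|>|h|$.

Choose an even real trigonometric polynomial between $1/S$ and $1/S+\varepsilon\sigma^{-2}$. Its $n\times n$ Toeplitz matrix $A'$ has a bounded number of nonzero diagonals, and
$$\Sigma_n^{-1}\preceq A'\preceq A_n+\varepsilon\sigma^{-2}\mathrm{Id}.$$
For $u\in\mathbb R^n$ define the normalized energy of a packet by
$$T_h(\vartheta,u)=\frac{\sigma^2\ln n}n\sum_{i,j}A'_{ij}\psi_{h,\vartheta}(u_i)\psi_{h,\vartheta}(u_j)\ge0 .$$

**LEMMA 5.1.** *There is a law $\Pi$ of $\vartheta$, not depending on $n$, under which $\omega$ has a bounded density and $\zeta$ is uniform and independent of $\omega$, such that $\bar T_h(u)=\int T_h(\vartheta,u)\,\Pi(d\vartheta)$ satisfies*
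$$\Delta\sum_{h\in\mathcal H}\bar T_h(u)\le1+4\varepsilon$$
*for all large $n$ and all $u\in\mathbb R^n$.*

*Proof.* Let $\omega$ have the Fejér density $(1-\cos\ell\omega)/(\pi\ell\omega^2)$, conditioned on $[-1,1]$. Then $E\cos\omega t=(1-|t|/\ell)_++O(1/\ell)$ uniformly in $t$. Writing $g_j=g(hu_j)$, we have
$$\bar T_h(u)=\frac{2\sigma^2\ln n}n\sum_{i,j}A'_{ij}\operatorname{Re}(g_i\bar g_j)\,E\cos\omega(u_i-u_j).$$
Fix $\ell$ so large that the terms $O(1/\ell)$ contribute at most $\varepsilon\sigma^{-2}\sum|g_j|^2$ to the double sum.

Let $B_z=\{j:z\le u_j<z+\ell\}$ and $\gamma(B)=\mathbf 1_B^TA'\mathbf 1_B\ge0$. Then
$$(1-|u_i-u_j|/\ell)_+=\ell^{-1}\int\mathbf 1\{i,j\in B_z\}\,dz,$$
and $g_j=g(hz)+O(|h|)$ for $j\in B_z$. Consequently,
$$\bar T_h(u)\le2\ln n\Big(\frac{\sigma^2}{n\ell}\int|g(hz)|^2\gamma(B_z)\,dz+\frac\varepsilon n\sum_j|g_j|^2+O(|h|)\Big). \tag{16}$$
For each $z$ the sets $B_{z+l\ell}$, $l\in\mathbb Z$, partition $\{1,\dots,n\}$. By (1),
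$$\ell^{-1}\int\gamma(B_z)\,dz\le\Gamma_n+\varepsilon\sigma^{-2}n\le(1+\varepsilon)\sigma^{-2}n .$$
Summing (16) over $h$ and using (14) gives the bound $(1+\varepsilon)(1+2\varepsilon)+o(1)$. ∎

We next describe a family of priors. Take a set of *types* $\tau=(h,s)$, where $h\in\mathcal H$ and $s$ lies in a finite set of positive numbers not depending on $n$. Give each type a share $v_\tau\ge c/\ln n$, with $\sum v_\tau\le1$. Give it also a probability law $\Pi_\tau\le C\Pi$ that is invariant under $\zeta\mapsto-\zeta$. Put
$$\beta_\tau=\frac{1-\varepsilon}{\sqrt s},\qquad n_\tau=\Big\lfloor\frac{v_\tau V|h|}{2\beta_\tau\rho_n\operatorname{TV}(G)}\Big\rfloor=n^{1/2-\alpha_h+o(1)} .$$
Draw $\vartheta_{\tau i}\sim\Pi_\tau$ independently of each other, of $U$ and of the errors, and let
$$f=\sum_\tau\sum_{i=1}^{n_\tau}f_{\tau i},\qquad f_{\tau i}=\beta_\tau\rho_n\psi_{h,\vartheta_{\tau i}}. \tag{17}$$
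Every realization of $f$ belongs to $\mathcal F$.

**LEMMA 5.2.** *Let $\Psi_s:[0,\infty)\to[0,1]$ be fixed Lipschitz functions with $\Psi_s=0$ on $[s,\infty)$. Under the prior (17), uniformly over sequential designs and estimators,*
$$E\|\hat f-f\|^2\ge(1-\varepsilon)^3(\kappa-\varepsilon)V\rho_n\Big[\sum_\tau\frac{v_\tau}{\sqrt s}\,E\int\Psi_s\Big(\frac{T_h(\vartheta,u)}{\varphi(\alpha_h)}\Big)\Pi_\tau(d\vartheta)-o(1)\Big].$$

*Proof.* *Step 1: isolated packets.* Let $d_\tau=2\beta_\tau^2\rho_n^2\|g\|^2/|h|$. Then
$$n_\tau d_\tau=(1+o(1))\,v_\tau\beta_\tau V\rho_n\|g\|^2/\operatorname{TV}(G). \tag{18}$$
The summands of (17) are independent and centred, so $E\|f\|^2=O(\rho_n)$. Let $\bar f$ be the projection of $\hat f$ onto the ball $\{\|\cdot\|^2\le\rho_n\ln n\}$. With probability $1-o(1)$ this ball contains $f$, and then $\|\bar f-f\|\le\|\hat f-f\|$.

Call a summand *isolated* if $|\omega|>|h|$ and its band meets no other band. Each band has length $O(n^{-1/4-\varepsilon})$, and there are at most $n^{1/4-\varepsilon+o(1)}$ summands. So each summand is isolated with probability $1-o(1)$, uniformly. Isolated summands are mutually orthogonal and satisfy $\langle f,f_{\tau i}\rangle=\|f_{\tau i}\|^2=d_\tau$.

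*Step 2: a packet of small energy is not found.* Fix a summand $f_{\tau i}$, and let $\mathcal D=\{\langle\bar f,f_{\tau i}\rangle>\varepsilon d_\tau\}$. Let $P_0$ be the joint law of the parameters, $U$ and the data when this summand is omitted from the regression function. Under $P_0$ the parameter $\vartheta_{\tau i}$ is independent of $\bar f$, and its band covers any given frequency with probability $O(|h|)$. The Cauchy–Schwarz inequality on the band gives $E_0\langle\bar f,f_{\tau i}\rangle^2\le Cd_\tau|h|\rho_n\ln n$. Hence
$$P_0(\mathcal D)\le Ch^2\sqrt n=Cn^{-\varphi(\alpha_h)/16}. \tag{19}$$

Given $f$ and $U$, the map $y\mapsto(y_j-f(u_j))_j$ shifts each coordinate by a function of the preceding ones, so it preserves Lebesgue measure. The density of $y$ is thus the $N(0,\Sigma_n)$ density evaluated at $(y_j-f(u_j))_j$. With $\mathbf x=(f_{\tau i}(u_j))_j$, this gives
$$\ln\frac{dP}{dP_0}=\mathcal Z+\frac{\mathcal E}2,\qquad\mathcal Z=\mathbf x^T\Sigma_n^{-1}\eta,\quad\mathcal E=\mathbf x^T\Sigma_n^{-1}\mathbf x .$$
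Likewise $\exp(\varepsilon\mathcal Z-\varepsilon^2\mathcal E/2)$ is the likelihood ratio of $f+\varepsilon f_{\tau i}$ to $f$, and so has mean 1. Therefore $\mathcal Z\le\varepsilon\mathcal E/2+\sqrt{\ln n}$ outside an event of probability at most $e^{-\varepsilon\sqrt{\ln n}}$.

On the event $\mathcal A_{\tau i}=\{T_h(\vartheta_{\tau i},u)\le s\varphi(\alpha_h)\}$ we have $\mathcal E\le(1-\varepsilon)^2\varphi(\alpha_h)\ln n/8$. When both bounds hold,
$$dP/dP_0\le n^{(1-\varepsilon)\varphi(\alpha_h)/16}e^{\sqrt{\ln n}}.$$
Since $\varphi(\alpha_h)\ge32\varepsilon$, (19) yields
$$P(\mathcal D\cap\mathcal A_{\tau i})\le e^{-\varepsilon\sqrt{\ln n}}+Cn^{-2\varepsilon^2}e^{\sqrt{\ln n}}=o(1).$$
Applying Bessel's inequality to $f-\bar f$ and the isolated summands, we conclude that
$$E\|\hat f-f\|^2\ge(1-\varepsilon)^2\sum_\tau d_\tau\sum_{i=1}^{n_\tau}\big(P(\mathcal A_{\tau i})-o(1)\big). \tag{20}$$

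*Step 3: the design cannot favour the packets actually present.* Fix $\tau$ and write $\Phi(\vartheta,u)=\Psi_s(T_h(\vartheta,u)/\varphi(\alpha_h))$. Then $P(\mathcal A_{\tau i})\ge E\Phi(\vartheta_{\tau i},u)$. By (18) and (20), it remains to show that
$$E\sup_{u\in\mathbb R^n}\Big|\frac1{n_\tau}\sum_i\Phi(\vartheta_{\tau i},u)-\int\Phi(\vartheta,u)\,\Pi_\tau(d\vartheta)\Big|=o(1) \tag{21}$$
uniformly in $\tau$.

Let $r_i$ be independent random signs. By symmetrization, the left side of (21) is at most
$$2E\sup_u\Big|n_\tau^{-1}\sum_i r_i\big(\Phi(\vartheta_{\tau i},u)-\Psi_s(0)\big)\Big|.$$
The contraction inequality states that applying a 1-Lipschitz function vanishing at 0 to each term of such a Rademacher sum at most doubles the expected supremum; see [14, Lemma 6.3 and Theorem 4.12] for both facts. Since $\sum_{i,j}|A'_{ij}|\le Cn$, the left side of (21) is therefore at most
$$C\ln n\cdot E\sup_{t,t'\in\mathbb R}\Big|\frac1{n_\tau}\sum_ir_i\psi_{h,\vartheta_{\tau i}}(t)\psi_{h,\vartheta_{\tau i}}(t')\Big| .$$
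The packets are uniformly bounded, uniformly Lipschitz, and $O(1/n)$ outside $[-n,n]$. Up to $O(1/n)$, the supremum is thus a maximum over a grid of $O(n^4)$ pairs. By Hoeffding's inequality its expectation is $O(\sqrt{\ln n/n_\tau})$. As $n_\tau\ge n^{\varepsilon/2}$ for large $n$, (21) follows. ∎

**THEOREM 5.1.** *We have*
$$\liminf_{n\to\infty}R_n^{\rm seq}/\rho_n\ge\kappa V/\sqrt3,\qquad\liminf_{n\to\infty}R_n^{\rm ind}/\rho_n\ge\kappa V .$$

*Proof.* For sequential designs we use all scales and many amplitudes at once. Fix an integer $m$, and take all types with $h\in\mathcal H$ and $s\in\{3/m,6/m,\dots,3\}$. Let $\Pi_\tau=\Pi$ and
$$\Psi_s(y)=\min\Big(1,\frac m3(s-y)_+\Big),\qquad v_\tau=\frac{3\sqrt s}{mZ_m}\,\Delta\varphi(\alpha_h),\qquad Z_m=\frac3m\sum_s\sqrt s .$$
By (15), $\sum v_\tau\le1$ for large $n$. For $y\ge0$ we have $(3/m)\sum_s\Psi_s(y)=(3-y)_+\ge3-y$. By Lemma 5.1 and (15), the sum over $\tau$ in Lemma 5.2 is at least
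$$\frac{\Delta}{Z_m}\,E\sum_{h\in\mathcal H}\big(3\varphi(\alpha_h)-\bar T_h(u)\big)\ge\frac{2-28\varepsilon-o(1)}{Z_m}.$$
As $m\to\infty$, $Z_m\to\int_0^3\sqrt s\,ds=2\sqrt3$. Letting $n\to\infty$, then $m\to\infty$ and $\varepsilon\to0$, proves the first assertion.

Now consider independent designs. Suppose that, for a constant $s_0>0$ and some $h=h(n)\in\mathcal H$,
$$E\bar T_h(u)\le s_0\varphi(\alpha_h). \tag{22}$$
By Markov's inequality, the set of $\vartheta$ with $E_uT_h(\vartheta,u)\le(1+\varepsilon)s_0\varphi(\alpha_h)$ has $\Pi$-measure at least $\varepsilon/(1+\varepsilon)$. It is invariant under $\zeta\mapsto-\zeta$. Use the single type $\tau=(h,s)$ with $s=(1+3\varepsilon)s_0$ and $v_\tau=1$, and let $\Pi_\tau$ be $\Pi$ conditioned on this set. Choose $\Psi_s$ equal to 1 on $[0,(1+2\varepsilon)s_0]$.

Changing one point $u_j$ changes $T_h$ by $O(\ln n/n)$. By independence and the Efron–Stein inequality, $\operatorname{Var}_uT_h(\vartheta,u)=O(\ln^2n/n)$ uniformly in $\vartheta$. The expected integral in Lemma 5.2 therefore tends to 1, and every estimator satisfies
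$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\ge\frac{(1-\varepsilon)^3(\kappa-\varepsilon)-o(1)}{\sqrt{(1+3\varepsilon)s_0}}\,V\rho_n. \tag{23}$$
By Lemma 5.1 and (15), condition (22) holds for some $h$ with $s_0=(1+4\varepsilon)/(1-9\varepsilon)$ once $n$ is large. Letting $\varepsilon\to0$ proves the second assertion. ∎

Theorems 4.1 and 5.1 together prove Theorem 1.1. The same argument shows where the points of an optimal fixed or independent design must lie.

**COROLLARY 5.1.** *Assume $a_l\le0$ for all $l\ne0$, as is the case for independent errors. Suppose a sequence of fixed or independent designs admits estimators with maximal risk $(1+o(1))\kappa V\rho_n$ on $\mathcal F$. Then the mean empirical distribution $\nu_n$ of the numbers $\ln|u_j|/\ln n$ converges weakly to the law with density $32(\alpha-1/4)$ on $[1/4,1/2]$.*

*Proof.* Here $\gamma(B)\le(1+\varepsilon)\sigma^{-2}|B|$, so (16) gives
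$$\bar T_h(u)\le2(1+2\varepsilon)\frac{\ln n}n\sum_j|g(hu_j)|^2+o(1).$$
Let $J=(\alpha',\alpha'')\subset(1/4,1/2)$, and consider the $h\in\mathcal H$ with $\alpha'+\varepsilon\le\alpha_h\le\alpha''-\varepsilon$. For these, $g(hu_j)=O(n^{-\varepsilon})$ whenever $\ln|u_j|/\ln n\notin J$. By (14), summation over these $h$ gives
$$\Delta\sum_h E\bar T_h(u)\le(1+4\varepsilon)\nu_n(J)+o(1).$$
Suppose that $\nu_n(J)\le s_1\int_J\varphi$ along a subsequence, with $0<s_1<1$. For every small $\varepsilon$, (22) then holds along this subsequence with $s_0=(1+s_1)/2<1$. By (23), this contradicts the assumed risk. Hence $\liminf\nu_n(J)\ge\int_J\varphi$ for every such $J$. Since $\varphi$ has total mass 1, weak convergence follows. ∎

## 6. Conclusions

Theorem 1.1 compares the fixed design model of [16] with the random design model of [18] at the level of exact asymptotic minimax risks. Drawing the points independently gains nothing over the best fixed design. Randomizing the amount of sampling at each time scale saves two thirds of the observations, and feedback saves no more. None of the four asymptotic risks depends on the bandwidth $\Omega$.

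For covariances decaying like $l^{-\gamma}$, $0<\gamma<1$, the bound of [18] deteriorates to $O(n^{-\gamma/3})$. The rates of Pawlak and Stadtmüller [17] also deteriorate under long range dependence. In Theorem 1.1 the dependence enters only through $\sigma$. For example, if $S(\omega)$ is proportional to $|1-e^{i\omega}|^{\gamma-1}$, then $a_l<0$ for $l\ne0$, and $\sigma^2=1/a_0<E\eta_j^2$. Such errors give a smaller asymptotic minimax risk than independent errors of the same variance. That random designs can neutralize long memory is known from Efromovich [11] and Yang [20]. Optimal ordering of treatments under correlated errors was studied by Kiefer and Wynn [12].

With a sampling density close to $1/|t|$, our problem resembles an inverse problem for $F$ with degree of ill-posedness $1/2$. For such problems del Álamo and Munk [1] found the minimax rate on bounded variation classes up to logarithmic factors, and the exponent $1/2$ in Theorem 1.1 can be anticipated from their work. Power-law sampling of Fourier coefficients is familiar in compressive imaging [13]. Belitser [3] optimized a deterministic allocation of measurements for linear estimators on ellipsoids and hyperrectangles. Minimax arguments for randomization in parametric models are given in [15]. Limits on the gain from sequential sensing, up to constant or logarithmic factors, are proved in [2] and [8].

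Several ideas in the proofs have earlier sources. Sparse priors just below the detection threshold come from Donoho and Johnstone [10]. Exact minimax constants given by deterministic extremal problems appear in [9]. Lemma 2.1 is a one-dimensional form of the weak-type estimates of [6]. Deciding about a coefficient from its neighbourhood follows the idea of [5], and uniform randomization of a resource under a constraint on its mean is a known device in game theory [4].

The results have limitations. The errors are Gaussian with known covariance, whereas the mean-square bounds of [16] and [18] use only second moments. The set $\mathcal B$ is obtained by compactness, and the statements are asymptotic, so no claim is made for moderate $n$. The constant $\kappa$ is determined by (2) and lies between $0.21$ and $0.32$, but we have no closed form for it. The ratio $\sqrt3$ does not depend on its value.
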